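# On the Depth Needed for Reliability in Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider threshold circuits of unbounded fan-in, with reliable inputs and wires, in which each gate is damaged independently with a fixed probability $\epsilon>0$ and may then behave maliciously. We prove that the parity of $n$ bits, which has fault-free circuits of depth two, then requires depth $\Omega(\log\log n)$, whatever the size and the weights. This answers a question of Berman, Parberry, and Schnitger in the negative. The bound is optimal: if $\epsilon<1/3$, every Boolean function has a reliable circuit of depth $\log\log n+O(1)$ and size $2^{n^{O(1)}}$. For such $\epsilon$, when wires join consecutive layers only, the depth of parity is $\log\log n$ to within an additive constant.

## 1 Introduction

A neural network is expected to have two virtues. It should be fast, because a neuron can combine a great many signals in one step, and it should keep working when a fixed fraction of its neurons is damaged. This paper asks to what extent it can have both.

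Berman, Parberry, and Schnitger [6] studied threshold circuits whose gates are damaged independently with probability $\epsilon$, after which the damaged gates are controlled by an adversary. They showed that circuits of small fan-in can be protected at the price of a constant factor in depth and a logarithmic factor in size. They obtained the same for unbounded fan-in by passing to a nonstandard model, and asked whether it can be done for threshold circuits themselves.

We show that it cannot, at any size. For fixed $\epsilon>0$, a reliable threshold circuit for parity has depth at least $(1/6-o(1))\log\log n$. The adversary need only decide in advance, for each gate, whether damage will leave it stuck at true or at false. More generally, reliable circuits of bounded depth compute only noise stable functions. If $\epsilon$ may decrease with $n$, parity has reliable circuits of bounded depth exactly when $\epsilon=n^{-\Omega(1)}$.

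The doubly logarithmic bound is the truth. For fixed $\epsilon<1/3$ we construct, for every Boolean function, a reliable circuit of depth $\log\log n+O(1)$. Its wires join consecutive layers only, and for circuits of that kind we prove that parity needs depth $\log\log n-O(1)$. These circuits have size $2^{n^{O(1)}}$. By applying the construction to small pieces, any threshold circuit of size $z\ge n$ can be protected in polynomial size with a factor $o(\log z)$ in depth.

Reliable computation with bounded fan-in goes back to von Neumann [15] (see also Pippenger [13]). Reducing the fan-in to two and applying that theory costs a factor $O(\log z)$ in depth. For gates that err with a known probability, Hajnal *et al.* [8] showed that threshold circuits of bounded depth and polynomial size can be made reliable within that class. The closest earlier lower bound is due to Reischuk [14], who considered faulty wires as well as faulty gates, and found that large fan-in and size cannot be traded for depth when the error probabilities are unknown. Our upper bound shows that such a trade is possible when only gates fail. The difference is that a damaged gate sends the same value to all of its successors, so one pattern of faults must deceive arbitrarily many gates at once.

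Both bounds come from a square root. Peres [12] proved that a perturbation of density $\delta$ changes a threshold function of uniformly random bits with probability $O(\sqrt\delta)$. The same growth occurs from layer to layer in networks with Gaussian weights (Jonasson, Steif, and Zetterqvist [10]). We show that suitably chosen faults enforce this law, up to logarithmic factors, between consecutive layers of an arbitrary network. Conversely, one layer can raise a signal of strength $\beta$ to nearly $\sqrt\beta$ in spite of the faults. The lower bound uses truncated Gaussian vectors, as in a proof of Grothendieck's inequality (see Alon and Naor [2]). The upper bound borrows measurements on tensor powers from quantum information theory, and the representation of exponentials by step functions used by Barron [4]. Its last step resembles the Forrelation test of Aaronson [1].

There are five sections before the open problems. Section 2 describes the model, and Section 3 supplies the probability theory. Section 4 contains the lower bounds. Section 5 introduces cable networks, and Section 6 uses them to prove the upper bounds.

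Boolean values are written $\pm1$, and $\operatorname{sgn}(0)=1$. We write $\log$ for the binary logarithm, $|\theta|$ for the Euclidean norm of a vector $\theta$, and $\theta_F$ for $\theta$ with the coordinates outside $F$ set to zero. For a random variable, $\|Z\|_2=(\mathbf E|Z|^2)^{1/2}$.

## 2 Threshold Circuits and Faults

A *threshold gate* computes $\operatorname{sgn}(w\cdot y-h)$ for real $w$ and $h$. A *threshold circuit* of depth $d$ has its inputs in layer $0$ and its gates in layers $1,\dots,d$, with one output gate in layer $d$. A gate may read any nodes in lower layers. The circuit is *strictly layered* if each gate reads only the preceding layer. Its *size* is the number of gates. It is well known that parity has threshold circuits of depth two and size $O(n)$.

Let $D$ contain each gate independently with probability $\epsilon$. Following [6], $C$ is *$(\mu,\epsilon)$-resilient* on $f$ if, with probability at least $1-\mu-\epsilon$, it outputs $f(x)$ for all inputs $x$ and all behaviours of the gates in $D$. It is *$\epsilon$-resilient* if this holds with $\mu+\epsilon\le1/2$.

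Our lower bounds also hold for a milder kind of fault. Let $s$ assign a value $s_g=\pm1$ to every gate $g$, and let $C_{s,D}$ be the function computed when each $g\in D$ is stuck at $s_g$. Call $C$ *weakly $\epsilon$-resilient* on $f$ if $\Pr_D[C_{s,D}(x)\ne f(x)]\le0.49$ for every $s$ and every $x$.

Let $x$ be uniform, and obtain $x'$ by redrawing each bit of $x$ independently with probability $\kappa$. The *noise sensitivity* of $f$ is $\mathrm{NS}_\kappa(f)=\Pr[f(x)\ne f(x')]$. Define
$$S_{\kappa,\epsilon}(C)=\min_s\ \mathbf E_D\,\mathrm{NS}_\kappa(C_{s,D}).$$

**Lemma 2.1** *If $C$ is $\epsilon$-resilient or weakly $\epsilon$-resilient on $f$, then $\mathrm{NS}_\kappa(f)\le50\,S_{\kappa,\epsilon}(C)$.*

PROOF: Fix a minimizing $s$. In the first case $C_{s,D}=f$ with probability at least $1/2$, and the claim follows. In the second, put $P(x)=\mathbf E_D C_{s,D}(x)$. Then $f(x)P(x)\ge0.02$, so $f(x)\ne f(x')$ implies $|P(x)-P(x')|\ge0.04$. But $\mathbf E|P(x)-P(x')|\le2S_{\kappa,\epsilon}(C)$. □

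## 3 Some Results from Probability Theory

We use three published results. All implied constants in this section are absolute.

* (Hoeffding [9]) A sum of $L$ independent variables, each confined to an interval of length $2K$, exceeds its mean by $u>0$ or more with probability at most $e^{-u^2/(2K^2L)}$.
* (Peres [12]) Every threshold function has $\mathrm{NS}_\kappa=O(\sqrt\kappa)$.
* (Esseen [7]) For every real random variable $Z$ and every $\rho>0$, $\Pr[|Z|\le\rho]=O\big(\rho\int_{-1/\rho}^{1/\rho}|\mathbf Ee^{i\lambda Z}|\,d\lambda\big)$.

The first lemma says that a perturbation rarely changes the sign of $Z$ if, at every frequency, either the perturbation is small or the phase of $Z$ is well mixed.

**Lemma 3.1** *Let $Z,Z'$ take finitely many real values, and put $Y=Z-Z'$. Let $\mathcal G$ be a $\sigma$-algebra, and put $\chi(\lambda)=\|\mathbf E[e^{i\lambda Z}\mid\mathcal G]\|_2$. Suppose that $0<q\le1$ and*
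$$\chi(\lambda)^2\,\mathbf E\sin^2(\lambda Y/2)\le q\quad\text{for all real }\lambda.$$
*Then $\Pr[\operatorname{sgn}Z\ne\operatorname{sgn}Z']=O(q^{1/4})$. If $Y$ is $\mathcal G$-measurable, this probability is $O(\sqrt q\log^2(2/q))$.*

PROOF: Suppose that $\rho>0$ and $\Pr[|Y|\ge\rho]\ge p>0$. Write $\mathbf E'$ for expectation given $|Y|\ge\rho$, and put $a=\sqrt{q/p}$ and $m(\lambda)=\mathbf E'|\sin(\lambda Y/2)|$. Since $\mathbf E\sin^2(\lambda Y/2)\ge p\,m(\lambda)^2$, convexity gives
$$\chi(\lambda)\le\min\Big(1,\frac a{m(\lambda)}\Big)\le\frac{2a}{a+m(\lambda)}\le\mathbf E'\frac{2a}{a+|\sin(\lambda Y/2)|}.$$
For each fixed $|Y|\ge\rho$, the last fraction has average $O(a\log(2+1/a))$ over $|\lambda|\le1/\rho$. Also $a\ge\sqrt q$. Applying Esseen's inequality conditionally, and then Minkowski's inequality, we obtain
$$\big\|\Pr[\,|Z|\le\rho\mid\mathcal G\,]\big\|_2=O\big(\sqrt{q/p}\,\log(2/q)\big).\tag{1}$$

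Let $\rho(p)$ be the largest $\rho\ge0$ with $\Pr[|Y|\ge\rho]\ge p$, so that $\Pr[|Y|>\rho(p)]\le p$. The signs differ only if $Y\ne0$ and $|Z|\le|Y|$. Taking $p=q^{1/3}$ and $\rho=\rho(p)$ bounds the probability of this by $p+O(q^{1/3}\log(2/q))=O(q^{1/4})$.

For the second claim put $\rho_0=0$ and $\rho_k=\rho(2^{-k})$ for $1\le k\le k_0=\lceil\log(2/q)\rceil$. The event $\rho_{k-1}<|Y|\le\rho_k$ lies in $\mathcal G$ and has probability at most $2^{1-k}$. By Cauchy–Schwarz and (1), it occurs together with $|Z|\le\rho_k$ with probability $O(\sqrt q\log(2/q))$. Sum over $k$, and add $\Pr[|Y|>\rho_{k_0}]\le q$. □

The adversary would like to add Gaussian noise with a prescribed covariance, but the output of a gate is bounded. The next lemma gives a bounded substitute that works in all directions at once. Let $\mathcal P_N$ be the set of real positive semidefinite $N\times N$ matrices whose diagonal entries are at most $1$.

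**Lemma 3.2** *For $0<\tau\le1/3$ there is $B=O(\sqrt{\log(1/\tau)})$ with the following property. For every $\Sigma\in\mathcal P_N$ there are a random vector $\xi\in[-1,1]^N$ and a positive semidefinite quadratic form $\sigma^2$ on $\mathbf R^N$, with diagonal entries at most $1$, such that for all $\theta\in\mathbf R^N$ and $u>0$,*
$$\theta^T\Sigma\theta\le2B^2\sigma(\theta)^2,\qquad\mathbf E(\theta\cdot\xi)^2\le4\sigma(\theta)^2,\qquad\Pr[\,|\theta\cdot\xi|<u\,\sigma(\theta)\,]\le u+3\tau.$$

PROOF: Choose $B\ge1$ so that $\mathbf E\max(|G|-B,0)^2\le\tau^3$ for a standard normal $G$. For $\Gamma\in\mathcal P_N$ let $g$ be a centred Gaussian vector with covariance $\Gamma$. Let $\bar g$ be $g$ with each coordinate clipped to $[-B,B]$, and put $T(\Gamma)=\mathbf E(g-\bar g)(g-\bar g)^T$. The map
$$\Gamma\mapsto\tfrac12\big(\Sigma+\tau^{-3}T(\Gamma)\big)$$
is continuous and takes the compact convex set $\mathcal P_N$ into itself. By Brouwer's theorem it has a fixed point $\Gamma$. In the positive semidefinite order, this satisfies $\Sigma\preceq2\Gamma$ and $T(\Gamma)\preceq2\tau^3\Gamma$.

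Put $\xi=\bar g/B$ and $\sigma(\theta)^2=\theta^T\Gamma\theta/B^2$. The first inequality is immediate. Further, $\theta\cdot\xi$ is a centred normal variable of variance $\sigma(\theta)^2$ plus an error of second moment at most $2\tau^3\sigma(\theta)^2$. This gives the second inequality. The error exceeds $\tau\sigma(\theta)$ in absolute value with probability at most $2\tau$, and $\Pr[|G|<u+\tau]\le u+\tau$, which gives the third. □

Fix $\tau,\Sigma,\xi,\sigma$ as in Lemma 3.2. A *source of rate $p$* consists of a set $F$ of *members*, containing each of $1,\dots,N$ independently with probability $p$, and an independent vector $v\in\{\pm1\}^N$ of *values*. To generate $v$, draw $\xi$, draw $t$ uniformly from $[-1/2,1/2]$, and then draw the $v_j$ independently with means $t\xi_j$. Put
$$X_p(\theta)=p^2\sigma(\theta)^2+p|\theta|^2 .$$

**Lemma 3.3** *Let $\theta\in[-\pi/2,\pi/2]^N$, let $(F,v)$ be a source of rate $p$, and put $X=X_p(\theta)$.*

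*(a) $\mathbf E(\theta_F\cdot v)^2\le X$.*

*(b) $\|\mathbf E[e^{i\theta_F\cdot v}\mid F]\|_2=O\big(\max(X^{-1/2},\tau)\log^2(1/\tau)\big)$.*

*(c) Let $\Delta$ be a random vector with $\mathbf E\Delta\Delta^T\preceq b\Sigma$. Let $U$ be independent of $\Delta$ and contain the indices independently with a common probability. Then $\mathbf E(\theta_U\cdot\Delta)^2\le2bB^2X/p^2$.*

PROOF: (a) Given $t$ and $\xi$, the sum $\theta_F\cdot v$ has mean $pt\,\theta\cdot\xi$ and variance at most $p|\theta|^2$. Now use $t^2\le1/4$ and Lemma 3.2.

(c) The expectation is at most $2bB^2\,\mathbf E\sigma(\theta_U)^2\le2bB^2(\sigma(\theta)^2+|\theta|^2)$.

(b) Put $\Lambda=\ln(1/\tau)\ge1$, $u=\max(X^{-1/2},\tau)$, and $V=p|\theta|^2$. Given $F$, $\xi$, and $t$, the expectation of $e^{i\theta_F\cdot v}$ is
$$m(t)=\prod_{j\in F}(\cos\theta_j+it\xi_j\sin\theta_j).$$
Each factor has squared modulus at most $1-\frac34\sin^2\theta_j\le1-\theta_j^2/4$. Hence the square of the norm in (b) is at most $e^{-V/4}$, and we are done if $V\ge8\Lambda$. So let $V<8\Lambda$. If $V\ge X/2$, then $u\ge(16\Lambda)^{-1/2}$ and the claim is trivial. We may therefore assume that $p\sigma(\theta)\ge\sqrt{X/2}\ge1/(2u)$.

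Since $\mathbf E\sigma(\theta_F-p\theta)^2\le V$, we have $\sigma(\theta_F)\ge1/(4u)$ except with probability $16u^2V$. The exceptional sets $F$ contribute at most $4u\sqrt V$ to the norm.

Fix any other $F$. For each $j$,
$$|\sin\theta_j-\theta_j(\cos\theta_j+it\xi_j\sin\theta_j)|\le2\theta_j^2,$$
so the product rule gives $|m'(t)-i(\theta_F\cdot\xi)m(t)|\le2|\theta_F|^2$. Integrating over $t$,
$$\Big|\int_{-1/2}^{1/2}m(t)\,dt\Big|\le\min\Big(1,\frac{a\,\sigma(\theta_F)}{|\theta_F\cdot\xi|}\Big),\qquad\text{where }a=4u(2+2|\theta_F|^2).$$
By Lemma 3.2, the expectation of the right side over $\xi$ is at most
$$\tau+\int_\tau^1(a/y+3\tau)\,dy\le4\tau+a\Lambda.$$
Finally, $|\theta_F|^2$ has mean $V$ and variance $O(V)$, so $\|a\|_2=O(u\Lambda)$. □

## 4 Lower Bounds on Depth

The *nominal value* of a gate is its threshold function applied to the actual outputs of the nodes that it reads. An undamaged gate outputs its nominal value.

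Given weights $w$ and a real $\lambda$, we *reduce* $\lambda w$ to a vector $\theta$ with $\theta_j\equiv\lambda w_j\pmod\pi$ and $|\theta_j|\le\pi/2$. For $y\in\{\pm1\}^N$ we then have $e^{i\lambda w\cdot y}=\pm e^{i\theta\cdot y}$, with a sign that does not depend on $y$.

We begin with strictly layered circuits, where the argument is short and the bound is sharp.

**Theorem 4.1** *For all $0<\epsilon\le1/2$ and $\gamma>0$ there is a constant $c$ such that every strictly layered threshold circuit $C$ of depth $d\le\log\log(1/\kappa)-c$ has $S_{\kappa,\epsilon}(C)\le\gamma$.*

PROOF: Put $b_0=\log(1/\kappa)$ and $b_{\ell+1}=b_\ell/2-\sqrt{b_\ell}$. While $b_\ell\ge9$ we have $\sqrt{b_{\ell+1}}\ge\sqrt{b_\ell/2}-1$, and hence $\sqrt{b_{\ell+1}}+4\ge(\sqrt{b_\ell}+4)/\sqrt2$. Thus $\sqrt{b_\ell}\ge2^{c/2}-4$ for all $\ell\le d$, and the choice of $c$ makes all of these numbers as large as we please.

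We choose $s$ at random, layer by layer and independently of $D,x,x'$. We show that each gate in layer $\ell$ has different nominal values on $x$ and $x'$ with probability at most $2^{-b_\ell}$. For $\ell=1$ this follows from Peres's theorem.

Suppose that it holds for layer $\ell<d$, and put $\delta=2^{-b_\ell}$. Let $\Delta$ be the difference of the two vectors of nominal values in that layer. Apply Lemma 3.2 with $\tau=\delta$ and $\Sigma=\mathbf E\Delta\Delta^T/(4\delta)$. Let the damaged gates of the layer and their stuck values be a source $(F,v)$ of rate $\epsilon$, independent of everything in the lower layers. Let $U$ be the set of undamaged gates of the layer.

Consider a gate in layer $\ell+1$ with weights $w$. Let $Z,Z'$ be the arguments of its sign function on $x,x'$, and let $\mathcal G$ be generated by all the randomness except that used for $v$. Then $Y=w_U\cdot\Delta$ is $\mathcal G$-measurable. Reduce $\lambda w$ to $\theta$, and put $X=X_\epsilon(\theta)$. Parts (b) and (c) of Lemma 3.3 give
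$$\chi(\lambda)^2=O\big(b_\ell^4\max(1/X,\delta^2)\big),\qquad\mathbf E\sin^2(\lambda Y/2)\le\min\big(1,\,O(\delta b_\ell X/\epsilon^2)\big).$$
The product is $O(\delta b_\ell^5/\epsilon^2)$. By Lemma 3.1, the nominal value changes with probability $O(\sqrt\delta\,b_\ell^5/\epsilon)$, which is at most $2^{-b_{\ell+1}}$ when $c$ is large.

The stuck value of the output gate is arbitrary, and its output changes only if its nominal value does. Some fixed $s$ does at least as well as the average. □

When wires may skip layers there is a new difficulty. Gates in later layers can measure the noise in an earlier layer and help to cancel it. We deal with this by placing several sources in each layer, with rapidly decreasing rates. The source numbered $(r,\ell)$ lies in layer $r$. It is so faint that layers $r+1,\dots,\ell$ hardly react to it, and so it is still available for use against layer $\ell+1$.

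**Theorem 4.2** *There is an absolute constant $c$ such that, for all $0<\epsilon\le1/2$ and $0<\kappa\le1/4$, every threshold circuit $C$ of depth $d$ has*
$$S_{\kappa,\epsilon}(C)\le c\,\epsilon^{-1}\log^4(1/\kappa)\;\kappa^{64^{-d}}.$$

PROOF: Put $\Lambda=\log(1/\kappa)$ and $\delta_\ell=\kappa^{64^{-\ell}}$. We may assume that $\delta_d\le\epsilon/(c\Lambda^4)$, since otherwise there is nothing to prove. We will show that $S_{\kappa,\epsilon}(C)\le\delta_d$. The assumption gives $\delta_d\le1/2$, so $d^2\le64^d\le\Lambda$. We use $\tau=\kappa$ throughout. For large $c$ we then have $8d^2B^2\le1/\delta_d$.

*The sources.* Put $q_\ell=\delta_{\ell+1}^5$. For $0\le r\le\ell<d$ there is a source $(r,\ell)$ in layer $r$, with rate
$$p_{r,\ell}=\frac\epsilon2\prod_{k=r}^{\ell-1}q_k^2 .$$
There is one further source $(0,d)$, the *signal*, in layer $0$, with rate $p_{0,d}=\kappa=\delta_1^{64}$. Since $\epsilon/2\ge\delta_{r+1}$ and $\prod_{k=r}^{d-1}q_k^2\ge\delta_{r+1}^{11}$, we have
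$$p_{r,\ell}\ge\delta_{r+1}^{12}\quad(\ell<d),\qquad p_{r,k}\le q_\ell^2\,p_{r,\ell}\quad(k>\ell).\tag{2}$$
In particular, the rates in each layer sum to at most $\epsilon$.

Each node independently becomes a member of at most one source of its layer, with the rates as probabilities. A member outputs the value that its source assigns to it. Different sources draw their values independently, and those in layer $r$ all use one pair $(\xi,\sigma)$, which is specified below.

In layer $0$ we take $\Sigma=0$, $\xi=0$, and $\sigma=0$, and we give independent uniform values to the inputs that belong to no source. Thus $x$ is uniform. In the other layers the members are damaged gates, and further gates are stuck at $1$ so that each gate is damaged with probability exactly $\epsilon$. Equivalently, each gate is labelled $(r,\ell)$ with probability $p_{r,\ell}/\epsilon$, the label determines its stuck value ($1$ if it has no label), and damage is decided separately. So the random vector $s$ is independent of $D$ and of layer $0$.

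For a source $a$, a superscript $a$ denotes the result of redrawing the values of $a$ afresh while keeping all other random choices. Redrawing the signal turns $x$ into $x'$. For $1\le r\le d$ let $\mathcal A_r$ be the set of sources $(r',k)$ with $r'<r\le k$. It has at most $d^2$ elements. We prove the following by induction on $r$.

$(H_r)$ *For every $a\in\mathcal A_r$, redrawing $a$ changes the nominal value of any given gate in layer $r$ with probability at most $\delta_r$.*

This statement involves only the random choices below layer $r$. Once it is proved, let $\Delta_a$ be the change in the nominal vector of layer $r$ when $a$ is redrawn. We obtain the pair $(\xi,\sigma)$ for that layer from Lemma 3.2, applied to
$$\Sigma=\frac1{4d^2\delta_r}\sum_{a\in\mathcal A_r}\mathbf E\,\Delta_a\Delta_a^T.$$
The signal belongs to $\mathcal A_d$, so the theorem follows from $(H_d)$ by averaging over $s$.

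*The induction.* Let $0\le\ell<d$, assume $(H_r)$ for $1\le r\le\ell$, and write $q=q_\ell$. A gate in layer $\ell+1$ has nominal value $\operatorname{sgn}Z$, where $Z=\sum_{r\le\ell}w_r\cdot y_r-h$ and $y_r$ is the vector of actual outputs of layer $r$. Fix $\lambda$, and reduce each $\lambda w_r$ to $\theta_r$. Put $\phi_r=\theta_r\cdot y_r$ and $X_r=X_{p_{r,\ell}}(\theta_r)$, the latter formed with the $\sigma$ of layer $r$. Up to a constant factor of modulus one, $e^{i\lambda Z}=\exp(i\sum_r\phi_r)$.

We claim that for every $r\le\ell$ and every source $a=(r',k)$ with $k\ge\ell$ and $a\ne(r,\ell)$,
$$\mathbf E(\phi_r-\phi_r^a)^2\le4q^2X_r.\tag{3}$$
If $r'>r$, the left side is zero. If $r'=r$, then $k>\ell$, and Lemma 3.3(a) and (2) bound it by $4X_{p_{r,k}}(\theta_r)\le4q^2X_r$. If $r'<r$, then $a\in\mathcal A_r$, and only the undamaged gates of layer $r$ can change. Lemma 3.3(c) and (2) now give the bound
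$$8d^2B^2\delta_rX_r/p_{r,\ell}^2\le\delta_{r+1}^{39}X_r\le q^2X_r .$$
This proves (3).

Fix $a\in\mathcal A_{\ell+1}$ and put $Y=Z-Z^a$. There are two cases.

Suppose first that $X_r\le1/q$ for all $r\le\ell$. By (3), $\|\sum_r(\phi_r-\phi_r^a)\|_2\le2d\sqrt q$. Hence $\mathbf E\sin^2(\lambda Y/2)\le d^2q$.

Otherwise, let $r$ be the largest index with $X_r>1/q$, and let $b=(F,v)$ be the source $(r,\ell)$. Put $G=\exp(i\sum_{j>r}\phi_j)$. Applying (3) to the source $b$ and the layers $j>r$ gives $\mathbf E|G-G^b|\le2d\sqrt q$. Replace $G$ by $G^b$ in the expression for $e^{i\lambda Z}$. The only factor that still depends on the original values $v$ is $e^{i(\theta_r)_F\cdot v}$. Averaging over $v$ first, and using Lemma 3.3(b) and $\tau\le q$, we get
$$|\mathbf Ee^{i\lambda Z}|\le2d\sqrt q+O(\Lambda^2\sqrt q).$$

In both cases $|\mathbf Ee^{i\lambda Z}|^2\,\mathbf E\sin^2(\lambda Y/2)=O(\Lambda^4q)$. By Lemma 3.1 with trivial $\mathcal G$, the nominal value changes with probability
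$$O\big((\Lambda^4\delta_{\ell+1})^{1/4}\big)\,\delta_{\ell+1},$$
which is at most $\delta_{\ell+1}$ for large $c$. This proves $(H_{\ell+1})$. □

The parity of $n$ bits has $\mathrm{NS}_{1/n}=(1-(1-1/n)^n)/2>0.3$. Taking $\kappa=1/n$ in the two theorems and applying Lemma 2.1, we obtain the answer to the question of [6].

**Corollary 4.3** *Let $n\ge4$ and $0<\epsilon\le1/2$. A threshold circuit of any size that is $\epsilon$-resilient or weakly $\epsilon$-resilient on the parity of $n$ bits has depth at least*
$$\tfrac16\log\frac{\log n}{\log\log n+\log(1/\epsilon)}-O(1).$$
*If it is strictly layered, its depth is at least $\log\log n-c(\epsilon)$, where $c(\epsilon)$ depends only on $\epsilon$.*

The obstruction is not special to parity. If functions $f_n$ have $\epsilon$-resilient circuits of bounded depth for some fixed $\epsilon>0$, then Theorem 4.2 gives $\sup_n\mathrm{NS}_\kappa(f_n)\to0$ as $\kappa\to0$. That is, they are noise stable in the sense of Benjamini, Kalai, and Schramm [5]. This excludes even the tribes function, a monotone read-once formula of depth two, which is noise sensitive [5].

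**Corollary 4.4** *Let $0<\epsilon(n)\le1/10$. Parity has $\epsilon(n)$-resilient threshold circuits of bounded depth if and only if $\epsilon(n)=n^{-\Omega(1)}$.*

PROOF: Necessity follows from Corollary 4.3. For sufficiency put $k=\lfloor1/(4\epsilon)\rfloor$. A tree of depth-two circuits computes parity with fan-in $k$ and bounded depth $d$. By Theorem 4.1 of [6], a circuit of fan-in $k$ and depth $d$ has an $\epsilon$-resilient equivalent of depth $2d+1$ whenever $1/(4k+4)\le\epsilon<1/(2k+2)$. □

## 5 Cable Networks

Fix $0<\alpha<1/3$. From now on, implied constants may depend on $\alpha$ and $\epsilon$.

As in [6, 15], we carry each signal on a cable of many wires. A *cable network* is a strictly layered circuit in which each node has a *nominal value* $y=\pm1$ and a real *level* $t$, subject to
$$1-2\alpha\le yt\le1 .$$
The nominal values of the input nodes are the bits of $x$. The nominal value of any other node is the sign of a fixed affine function of the levels in the preceding layer. Any assignment obeying these rules is a *run* on $x$. The network *computes* $f$ if its output node has nominal value $f(x)$ in every run.

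**Lemma 5.1** *Let $\epsilon<\alpha$ and $0<\mu\le1/2$. If a cable network with $N$ nodes and depth $d$ computes $f$, then some strictly layered threshold circuit of depth $d$ and size $O(N\log(N/\mu))$ is $(\mu,\epsilon)$-resilient on $f$.*

PROOF: Replace each internal node by $m$ identical gates, and take its level to be their average output. The output node becomes one gate. By Hoeffding's inequality we can choose $m=O(\log(N/\mu))$ so that, with probability at least $1-\mu$, no node has more than $\alpha m$ damaged gates. In that event every input and every behaviour of the damaged gates produces a run. The output gate is damaged with probability $\epsilon$. □

Since $\alpha<1/3$, the functions $\operatorname{sgn}(t)$, $\operatorname{sgn}(-t)$, and $\operatorname{sgn}(t_1+t_2-2/3)$ copy, negate, and conjoin nominal values. Any Boolean function of a bounded number of nominal values can therefore be formed with a bounded number of layers and nodes. We call these *local operations*.

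For a finite set $A$, let $H(A)$ be $\mathbf C^A$ with the inner product $\langle u,v\rangle=|A|^{-1}\sum_au_a\bar v_a$ and its norm $\|\cdot\|$. Vectors whose entries have modulus one are unit vectors, and $H(A)^{\otimes L}=H(A^L)$. A *test* is a Hermitian operator $M$ with $0\preceq M\preceq I$, and we write $M[v]=\langle Mv,v\rangle$. Then $\sqrt{M[v]}$ is a seminorm bounded by $\|v\|$. If $P$ is a linear contraction, $P^*MP$ is again a test.

A layer *exposes $f$ at strength $\beta$* if there is a test $M$ such that, in every run, the vector $y$ of nominal values of the layer satisfies
$$M[y]\ge\beta\ \text{ if }f(x)=1,\qquad M[y]\le\beta/4\ \text{ if }f(x)=-1.$$
By scaling $M$, the layer also exposes $f$ at any smaller strength. The network does not evaluate these tests as it goes. Only the last of them will appear in its weights.

**Lemma 5.2** *Let $M$ be a test, let $0<\beta,\eta\le1$, and let $L\ge16/(\eta\beta)$. There is a test $M'$ such that, for every unit vector $v$, if $M[v]\ge\beta$ then $M'[v^{\otimes L}]\ge1-\eta$, and if $M[v]\le\beta/2$ then $M'[v^{\otimes L}]\le\eta$.*

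PROOF: Expand $I=(M+(I-M))^{\otimes L}$, and let $M'$ be the sum of the terms with at least $3\beta L/4$ factors $M$. Then $M'[v^{\otimes L}]$ is the probability of at least $3\beta L/4$ successes in $L$ independent trials with success probability $M[v]$. This increases with $M[v]$, and Chebyshev's inequality at $M[v]=\beta$ and $M[v]=\beta/2$ gives the claim. □

The next lemma is the only way in which we create wide layers.

**Lemma 5.3** *Let $(u_a)_{a\in A}$ be linear forms in the levels of a layer, let $Q$ be a positive integer, and let $M$ be a test on $H(A)$. Write $\Psi_\omega=(e^{i\omega u_a})_{a\in A}$. Suppose that in every run:*

*(i) $|u_a|\le\pi Q$ for all but a fraction $10^{-5}/Q$ of the indices $a$;*

*(ii) for all $\omega\in[1,2]$, $M[\Psi_\omega]\ge15/16$ if $f(x)=1$, and $M[\Psi_\omega]\le1/16$ if $f(x)=-1$.*

*Then one further layer of $10^5Q|A|$ nodes exposes $f$ at strength $1/(80Q)$.*

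PROOF: Put $R=\pi Q$ and divide $[-R,R]$ into $10^5Q$ equal cells. For each $a$ and each left endpoint $h$ of a cell, create a node with nominal value $\operatorname{sgn}(u_a-h)$. Identify the nominal vector $y$ with a step function on $A\times[-R,R]$, equipped with the uniform probability measure. For each $a$ it differs from the function $y^\circ(a,h)=\operatorname{sgn}(u_a-h)$ on at most one cell. Hence $\|y-y^\circ\|\le2\sqrt{10^{-5}/Q}$.

Let $\Omega=\{(j+\frac12)/Q:Q\le j<2Q\}\subset[1,2]$. The functions $e^{i\omega h}$ with $\omega\in\Omega$ are orthonormal on $[-R,R]$. By Bessel's inequality,
$$(Wv)_\omega(a)=\frac1{2R}\int_{-R}^Rv(a,h)e^{i\omega h}\,dh$$
defines a contraction $W$ into the orthogonal sum $\bigoplus_{\omega\in\Omega}H(A)$. Since $\cos\omega R=0$, direct integration gives
$$(Wy^\circ)_\omega(a)=\frac{e^{i\omega u_a}}{i\omega R}\qquad\text{whenever }|u_a|\le R.$$
Put $\Psi=(\Psi_\omega/(i\omega R))_{\omega\in\Omega}$ and $\nu=\sum_{\omega\in\Omega}(\omega R)^{-2}$, so that $1/(40Q)\le\nu\le1$. For an exceptional $a$, both $Wy^\circ$ and $\Psi$ have Euclidean length at most $1$ as vectors indexed by $\omega$. By (i),
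$$\|Wy-\Psi\|\le4\sqrt{10^{-5}/Q}\le\sqrt\nu/10 .$$

Let $\tilde M$ act as $M$ on each summand. By (ii), $\tilde M[\Psi]$ is at least $15\nu/16$ if $f(x)=1$, and at most $\nu/16$ otherwise. So $\sqrt{\tilde M[Wy]}$ is at least $0.86\sqrt\nu$ in the first case and at most $0.35\sqrt\nu$ in the second. The test $W^*\tilde MW$ exposes $f$ at strength $\nu/2$. □

## 6 Reliable Circuits of Doubly Logarithmic Depth

The construction has three stages. One layer exposes $f$ at a polynomially small strength. Each further layer nearly takes the square root of the strength. Once the strength is constant, a bounded number of layers finish the computation.

**Lemma 6.1** *Every function $f$ of $n\ge2$ bits is exposed at strength $\Omega(n^{-2})$ by a first layer of $2^{O(n\log n)}$ nodes.*

PROOF: Put $K=160n$ and $\varphi(s)=(e^{iks})_{|k|\le K}$. Define tests $M_1$ and $M_{-1}$ on $H(\{-K,\dots,K\})$ by integrating
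$$\frac1{2\pi(2K+1)}\Big|\sum_kv_ke^{-ikr}\Big|^2$$
over $r\in[0,\pi]$ and over $r\in[-\pi,0]$, respectively. By Parseval's identity they sum to $I$. If $s\in[1/3,2]$ and $r\in[-\pi,0]$, then $|\sum_ke^{ik(s-r)}|^2\le1/\sin^2(1/6)<37$. Therefore $M_{-1}[\varphi(s)]\le10/K$, and by symmetry $M_1[\varphi(-s)]\le10/K$.

Let $A=\{-K,\dots,K\}^n$ and $u_a=\sum_ja_jt_j$, where the $t_j$ are the input levels. Then $\Psi_\omega=\bigotimes_j\varphi(\omega t_j)$, and $x_j\omega t_j\in[1/3,2]$. Take
$$M=\sum_{z:f(z)=1}\ \bigotimes_jM_{z_j}.$$
Then $M[\Psi_\omega]$ is the probability that $f(z)=1$ for a random string $z$, each bit of which differs from that of $x$ with probability at most $10/K$. So $z=x$ with probability at least $15/16$. Apply Lemma 5.3 with $Q=Kn$. □

The second stage must overcome the fact that the errors in the levels are far larger than the signal being exposed. The exponentials supplied by Lemma 5.3 contain enough information to remove these errors within the test.

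**Lemma 6.2** *There is an absolute constant $b_*\ge25$ with the following property. If $b\ge b_*$ and a layer of $N\ge2$ nodes exposes $f$ at strength $2^{-b}$, then one further layer of $N'$ nodes exposes $f$ at strength $2^{-(b/2+\sqrt b)}$, where $\log N'\le4^b\log N$.*

PROOF: Put $\beta=2^{-b}$. Let $J$ index the given layer, let $y$ and $t$ be its nominal values and levels, and let $M$ be its test.

Choose an odd $K=O(b)$ with $2e^{-K/20}\le\sqrt\beta/10$. Let $g(s)$ be the expected majority of $K$ independent signs, each of mean $\sin s$. This is a trigonometric polynomial $\sum_{|k|\le K}g_ke^{iks}$ bounded by $1$, so $\sum_k|g_k|^2\le1$. Since $\sin s>0.32$ on $[1/3,2]$, Hoeffding's inequality gives
$$|g(\omega t_j)-y_j|\le\sqrt\beta/10\qquad(j\in J,\ \omega\in[1,2]).\tag{4}$$

Let $A_0=J\times\{-K,\dots,K\}$, and let $\Phi_\omega=(e^{ik\omega t_j})_{(j,k)\in A_0}$. By Cauchy–Schwarz,
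$$(Pv)_j=(2K+1)^{-1/2}\sum_kg_kv_{j,k}$$
defines a contraction from $H(A_0)$ to $H(J)$. It takes $\Phi_\omega$ to $(2K+1)^{-1/2}(g(\omega t_j))_j$. By (4), the value of the test $P^*MP$ on $\Phi_\omega$ is at least $0.81\beta/(2K+1)$ if $f(x)=1$, and at most $0.36\beta/(2K+1)$ otherwise.

Apply Lemma 5.2 to this test, with $\beta_1=0.8\beta/(2K+1)$ in place of $\beta$, with $\eta=1/16$, and with $L=\lceil256/\beta_1\rceil$. For $a=((j_1,k_1),\dots,(j_L,k_L))$ in $A=A_0^L$, put
$$u_a=k_1t_{j_1}+\dots+k_Lt_{j_L}.$$
Then $\Psi_\omega=\Phi_\omega^{\otimes L}$, so condition (ii) of Lemma 5.3 holds.

For a uniformly random $a$, the form $u_a$ is a sum of $L$ independent variables of mean zero bounded by $K$. Take $Q=\lceil K\sqrt L\log L\rceil$. Since $L\ge900$ and $Q\le L^2$, Hoeffding's inequality gives
$$\Pr[|u_a|>\pi Q]\le2e^{-4\log^2L}\le10^{-5}/Q,$$
which is condition (i). The new layer has strength $1/(80Q)$ and $10^5Q\,(N(2K+1))^L$ nodes. As $L=O(b\,2^b)$ and $Q=O(b^{5/2}2^{b/2})$, both claims hold for large $b$. □

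**Lemma 6.3** *If a layer of $N\ge2$ nodes exposes $f$ at strength $2^{-b_*}$, then the network can be completed to compute $f$ with $O(1)$ further layers and $N^{O(1)}$ further nodes.*

PROOF: Choose $\eta>0$ with $\alpha/(1-\alpha)+2\sqrt\eta<1/2$. Lemma 5.2 gives a constant $L$ and a test $M$ for which $M[y^{\otimes L}]$ is at least $1-\eta$ if $f(x)=1$, and at most $\eta$ otherwise. The vector $\psi=y^{\otimes L}$ is real, so we may replace the matrix of $M$ by its real part, which is also a test. The operator $T=2M-I$ is then a real contraction, and $\|T\psi-f(x)\psi\|\le2\sqrt\eta$.

Use local operations to create a layer with nominal vector $\psi$. Its levels satisfy $|t_j-(1-\alpha)\psi_j|\le\alpha$. Therefore
$$\Big\|\frac{Tt}{1-\alpha}-f(x)\psi\Big\|\le\frac\alpha{1-\alpha}+2\sqrt\eta<\frac12 .$$
It follows that $\operatorname{sgn}((Tt)_j)=f(x)\psi_j$ for more than three quarters of the indices $j$.

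In the next layer form the nominal values $\operatorname{sgn}((Tt)_j)$ and copies of the $\psi_j$. Multiply corresponding pairs by local operations. More than three quarters of the products have nominal value $f(x)$. The average of their levels, multiplied by $f(x)$, exceeds $\frac34\cdot\frac13-\frac14=0$. The output node takes the sign of this average. □

**Theorem 6.4** *Fix $\epsilon<1/3$. For every $0<\mu\le1/2$, every Boolean function of $n\ge4$ bits has a strictly layered $(\mu,\epsilon)$-resilient threshold circuit of depth $\log\log n+O(1)$ and size $2^{n^{O(1)}}\log(1/\mu)$.*

PROOF: Choose $\alpha$ between $\epsilon$ and $1/3$. Lemma 6.1 gives strength $2^{-b_1}$ with $b_1=O(\log n)$. While $b_k>b_*$, apply Lemma 6.2 and put $b_{k+1}=b_k/2+\sqrt{b_k}$. Then $\sqrt{b_{k+1}}\le\sqrt{b_k/2}+1$, so
$$\sqrt{b_{k+1}}-4\le(\sqrt{b_k}-4)/\sqrt2 .$$
Hence there are at most $\log b_1+1=\log\log n+O(1)$ steps. Also $b_{k+1}\le3b_k/4$, so $\sum_kb_k\le4b_1$. The logarithm of the width therefore never exceeds $4^{4b_1}\cdot O(n\log n)=n^{O(1)}$. Finish with Lemmas 6.3 and 5.1. □

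Together with Corollary 4.3, this determines the depth of parity. The range of $\epsilon$ includes the example $\epsilon=1/10$ used in [6].

**Corollary 6.5** *Fix $0<\epsilon<1/3$. With no restriction on size, the least depth of an $\epsilon$-resilient threshold circuit for the parity of $n$ bits is $\Theta(\log\log n)$. For strictly layered circuits it is $\log\log n\pm O(1)$.*

The networks in the proof of Theorem 6.4 accept inputs with inexact levels, so they can be composed. This gives a trade-off between size and depth.

**Corollary 6.6** *Fix $\epsilon<1/3$, and let $4\le k\le z$. Every function of at most $z$ bits that has a threshold circuit of size $z$ and depth $d$ has an $\epsilon$-resilient threshold circuit of size $z^{O(1)}2^{k^{O(1)}}$ and depth*
$$O\Big(d\cdot\frac{\log z\,\log\log k}{\log k}\Big).$$

PROOF: The weights may be taken to be integers of $O(z\log z)$ bits (Muroga, Toda, and Takasu [11]), and iterated addition has circuits of fan-in two, polynomial size, and logarithmic depth (see Wegener [16]). So the function has a strictly layered circuit of fan-in two, size $z^{O(1)}$, and depth $O(d\log z)$. Cut this circuit into slices of $\lfloor\log k\rfloor$ layers. Each output of a slice depends on at most $k$ of its inputs. Compute it by a cable network of depth $\log\log k+O(1)$, padding the networks to equal depth by copying. Now apply Lemma 5.1 with $\mu=1/6$. □

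Taking $k$ to be a small power of $\log z$ gives polynomial size and depth $O(d\log z\,\log\log\log z/\log\log z)$. Taking $k$ to be a small power of $z$ gives size $2^{O(z^\gamma)}$, for any fixed $\gamma>0$, and depth $O(d\log\log z)$. By Corollary 4.3, the factor $\log\log z$ cannot be improved in general.

## 7 Open Problems

We have not determined the depth needed at polynomial size. For parity and fixed $0<\epsilon<1/3$ it lies between $\Omega(\log\log n)$ and $O(\log n\,\log\log\log n/\log\log n)$. When size is unrestricted and wires may skip layers, the coefficient of $\log\log n$ lies between $1/6$ and $1$, and we expect that it is $1$. Our construction also leaves open the fault rates from $1/3$ to $1/2$. Finally, the faults used here have fixed but unknown values at randomly chosen positions. The size of circuits that withstand faults at adversarially chosen positions has been studied recently by Anshu *et al.* [3], and one can ask what large fan-in does for the depth in that setting.
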